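# Inference for Trawl Processes on an Unknown Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer-valued trawl processes, and the fleeting price processes built from them, can be given stochastic volatility by running them on a random clock. We show that if every jump is recorded, the clock need not be modelled. Take any finite Lévy measure, any monotone trawl and any continuous clock running from zero to infinity, possibly depending on the process. Then the sequence of jump sizes, without time stamps, determines the Lévy measure and the trawl up to the unit of time. In a compact, smoothly and identifiably parameterized family, interior parameters can be estimated from $n$ jumps at rate $\sqrt n$ with a Gaussian limit, whatever the memory of the trawl. Non-parametric estimation is consistent but slow: over smooth perturbations of an exponential trawl, the minimax $L^2$ risk lies between two powers of $1/\log n$.

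## 1 Introduction

The integer-valued trawl processes of Barndorff-Nielsen, Lunde, Shephard and Veraart [1] add up events that arrive at Poisson times and disappear after random lifetimes. They are signed relatives of the $\mathrm M/G/\infty$ queue. Shephard and Yang [17] derived an exact filter, smoother and EM algorithm for a continuously observed process with exponential trawl. In [18] they added permanent events to obtain the fleeting price process. For general trawls observed on a grid, Bennedsen et al. [2] developed pairwise likelihood, with a central limit theorem under short memory, and Sauri and Veraart [16] developed non-parametric estimation.

These methods assume a constant level of activity, which financial data do not have. The usual remedy, going back to Clark [5], is a random clock, and [18] proposes it for the fleeting price process. Time-changed trawl processes have recently been studied by Bennedsen, Christensen and Norlyk. Norlyk [13] describes their model and proves asymptotic normality of a Gaussian quasi-likelihood estimator based on grid data. There the clock is parametric and independent of the process, and the memory is short.

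The filter of [17] learns from two sources: the jumps, and the periods of inactivity between them. An unknown clock leaves the first intact and corrupts the second. We ask how much the first source determines alone. The trawl is a function of elapsed time, while in the Skellam case the remaining data are just a string of plus and minus signs, with no record of which jump reverses which. We know of no identification result for such data. Estimators for the $\mathrm M/G/\infty$ queue with unmatched customers, from Brown [4] to Goldenshluger [6], use the time stamps. The closest work is by Grübel and Wegener [7], who use the order in which customers arrive and depart to test for exponential service times.

In this paper we prove that the order of the jumps determines the whole model, apart from the unit of time. The Lévy measure must be finite and the clock continuous. Events may have either sign, may be permanent, and may have a different lifetime law for each size. The lifetimes need neither moments nor a density. Regular parametric families can then be estimated at rate $\sqrt n$, while the non-parametric rate is logarithmic.

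The idea is that the upward jumps of a given size form a Poisson process, so they provide an internal clock. This clock depends on the downward jumps that we want to time, and the resulting moment equations are non-linear in the trawl. We show that they can nevertheless be inverted.

Section 2 sets up the model. Section 3 gives the moment formulas and the identification theorem. Sections 4 and 5 treat parametric and non-parametric inference, and Section 6 concludes. All proofs are in the Appendix.

## 2 Time-Changed Trawl Processes

### 2.1 Definition

An *event* is a triple $(y,s,\ell)$ consisting of a size $y\in\mathbb Z\setminus\{0\}$, a birth time $s\in\mathbb R$ and a lifetime $\ell\in(0,\infty]$. The events form a Poisson random measure with intensity
$$\nu(y)\,\mathrm ds\,G_y(\mathrm d\ell),\qquad 0<\|\nu\|\triangleq\sum_y\nu(y)<\infty .$$
An event moves the process $X$ by $y$ at time $s$ and, if $\ell<\infty$, by $-y$ at time $s+\ell$. We call these moves *ticks*. Almost surely no two ticks coincide. The level $X_0$ plays no role.

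Write $G_y(t)=G_y((0,t])$ and $G_y(\infty)=\lim_{t\to\infty}G_y(t)$. A monotone trawl function $d$ corresponds to $G_y(t)=1-d(-t)$ for every $y$. If the mean lifetime is finite, this gives the trawl process of [1]. If a fraction $b=1-G_y(\infty)$ of the events is permanent, it gives the fleeting price process of [18].

Put
$$K_y(t)\triangleq\nu(y)G_y(t),\qquad \lambda_y\triangleq\nu(y)+K_{-y}(\infty). \tag{1}$$
Then $\lambda_y$ is the rate of ticks of size $y$. The parameter is $\theta=(\nu(y),K_y)_y$, or equivalently $(\lambda_y,K_y)_y$.

A *clock* is a continuous non-decreasing process $\Lambda$ with $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$. We observe the jumps of $Y_t\triangleq X_{\Lambda(t)}$, $t\ge0$. Nothing is assumed about the joint law of $\Lambda$ and $X$.

### 2.2 The Tick Sequence

Let $0<\tau_1<\tau_2<\cdots$ be the tick times of $X$, and let $J_1,J_2,\dots$ be their sizes. Because $\Lambda$ is continuous, $J_i$ is also the $i$-th jump of $Y$. So the law of the *tick sequence* $(J_i)$ does not involve the clock.

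Replacing $(\nu,G_y(\cdot))$ by $(c\nu,G_y(c\,\cdot))$ is itself a change of clock. We therefore fix the unit of time throughout by
$$\sum_y\lambda_y=1 . \tag{2}$$

Using only the tick sequence is analogous to using ranks in survival analysis [9]. The time stamps cannot help a test in the worst case, even if the clock is known to be deterministic.

**Proposition 1.** *Consider finitely many parameters whose functions $K_y$ are absolutely continuous. Let $f$ be a $[0,1]$-valued measurable function of the times and sizes of the first $n$ jumps of $Y$, and let $\delta>0$. There are a deterministic clock and a $[0,1]$-valued function $f_0(J_1,\dots,J_n)$ such that $|\mathbb Ef-\mathbb Ef_0|\le\delta$ under each of these parameters.*

**Example 1.** For the exponential trawl $d(s)=e^{\phi s}$, the vector $\mathbf j=(j_y)$ of surviving counts is a Markov chain from tick to tick. Let $\alpha_0$ be the product of the $\mathrm{Poisson}(\nu(y)/\phi)$ laws, and let $\mathbf 1^{(y)}$ be the $y$-th unit vector. When $J_i=y$, set
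$$\alpha_i(\mathbf j)=\frac{\nu(y)\,\alpha_{i-1}(\mathbf j-\mathbf 1^{(y)})}{\|\nu\|+\phi(\|\mathbf j\|_1-1)}+\frac{\phi(j_{-y}+1)\,\alpha_{i-1}(\mathbf j+\mathbf 1^{(-y)})}{\|\nu\|+\phi(\|\mathbf j\|_1+1)},$$
omitting the first term if $j_y=0$. Then $\sum_{\mathbf j}\alpha_n(\mathbf j)$ is the exact likelihood of the tick sequence under every clock. This is the filter of [17] with the waiting times integrated out.

## 3 Identification from the Tick Sequence

For a general trawl the counts are not Markovian. In this Section we replace the filter by statistics whose limits can be written down.

### 3.1 Tick Statistics

Fix $y\ge1$ and abbreviate
$$\lambda=\lambda_y,\quad\mu=\lambda_{-y},\quad A=K_y,\quad B=K_{-y},\quad K=A+B,\quad\Psi(s)=\int_0^sK(r)\,\mathrm dr .$$
By (1), $K\le\min(\lambda,\mu)$.

Among $J_1,\dots,J_n$, keep the ticks of size $\pm y$ and call their signs $\xi_1,\xi_2,\dots$. Let $n\bar\lambda_n$ and $n\bar\mu_n$ be the numbers of plus and minus signs. For $p,q,\varepsilon\in(0,1]$, let $w_{ij}$ be the product of a factor $1-p$ for each plus and a factor $1-q$ for each minus strictly between positions $i$ and $j$. Define
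$$\bar R_n(p,q)\triangleq\frac1n\sum_{i<j}1_{\{\xi_i=\xi_j=+\}}w_{ij},\qquad
\bar T_n(p,q,\varepsilon)\triangleq\frac1n\sum_{i<j<l}1_{\{\xi_i=\xi_j=\xi_l=+\}}w_{ij}(1-\varepsilon)^{l-j-1}.$$
Each can be computed in one pass through the data using running sums.

To describe their limits, put
$$u=p\lambda+q\mu,\quad v=pq,\quad\rho=\lambda+\mu,\quad\Phi(s)=e^{-us+v\Psi(s)},\quad C_A(s,t)=\int_0^s\big(A(r+t)-A(r)\big)\,\mathrm dr,$$
and define $C_B$ likewise. Let
$$R(p,q)\triangleq\int_0^\infty(\lambda-qA(s))(\lambda-qB(s))\,\Phi(s)\,\mathrm ds, \tag{3}$$
$$T(p,q,\varepsilon)\triangleq\int_0^\infty\!\!\int_0^\infty\big[\lambda-q(B(s+t)-B(t))-\varepsilon B(t)\big]\,\Pi_\varepsilon(s,t)\,\Phi(s)e^{-\varepsilon\rho t}\,\mathrm dt\,\mathrm ds, \tag{4}$$
where
$$\Pi_\varepsilon=\big[\lambda-qA(s)-\varepsilon(A(s+t)-A(s))\big]\big[\lambda-qB(s)-\varepsilon A(t)\big]\,e^{\varepsilon^2\Psi(t)+\varepsilon pC_A(s,t)+\varepsilon qC_B(s,t)} .$$

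**Theorem 1 (Tick Moments).** *For every $\theta$ satisfying (2), the following hold.*

1. *Almost surely, $(\bar\lambda_n,\bar\mu_n,\bar R_n,\bar T_n)\to(\lambda,\mu,R,T)$.*
2. *Each mean absolute error is at most $Cn^{-1/2}$, where $C$ depends only on a positive lower bound for $p,q,\varepsilon$.*
3. *Let $\bar{\mathbf m}_n$ be any finite vector of these statistics, possibly with different $y,p,q,\varepsilon$, and let $\mathbf m$ be its limit. Then $\sqrt n(\bar{\mathbf m}_n-\mathbf m)\Rightarrow N(0,\Sigma)$ for a finite matrix $\Sigma$.*

Long memory does not affect the rate. However long an event lives, it contributes at most two letters to the tick sequence.

### 3.2 Inversion

**Theorem 2 (Identification).** *Under (2), the limits $\lambda,\mu,R,T$, taken over all $y\ge1$ and $(p,q,\varepsilon)\in[\frac12,1]^3$, determine $\theta$. Hence, under any clock, the tick sequence almost surely determines $\nu$ and every $G_y$ with $\nu(y)>0$. Different parameters satisfying (2) give mutually singular laws to the tick sequence.*

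The proof has two steps. Suppose $\lambda\mu>0$ and put $Q=AB/(\lambda\mu)$. Expanding (3) and using $\int(u-vK)\Phi\,\mathrm ds=1$ gives
$$R=\frac\lambda p-\frac{q\lambda\mu}{p}\,W(u,v),\qquad W(u,v)\triangleq\int_0^\infty e^{-us}\,(1-vQ(s))\,e^{v\Psi(s)}\,\mathrm ds . \tag{5}$$
The variables $u$ and $v$ can be varied independently. Laplace inversion in $u$ then gives $(1-vQ)e^{v\Psi}$ for all $v$, and so gives $A+B$ and $AB$.

This cannot separate $A$ from $B$. For a stationary Skellam trawl process, $R$ is unchanged when $\nu(1)$ and $\nu(-1)$ are exchanged. In the second step, the expansion of $T$ as $\varepsilon\to0$ supplies a linear equation for $A$, and this equation has only one solution.

## 4 Parametric Inference

Let $\vartheta\mapsto\theta(\vartheta)$ be a family satisfying (2), defined on an open subset of a Euclidean space. Let $\Theta$ be a compact subset of that open set. We assume:

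**(A1)** Each map $\vartheta\mapsto(\nu(y),K_y)$ is continuously differentiable, with the total variation norm on $K_y$. The set of $y$ with $\nu(y)+\nu(-y)>0$ does not depend on $\vartheta$.

**(A2)** The map $\vartheta\mapsto\theta(\vartheta)$ is one-to-one on $\Theta$, and its derivative is one-to-one at each point of $\Theta$.

Both conditions concern only the parameterization. No identification or rank condition is imposed on the moments.

**Theorem 3 (Root-$n$ Estimation).** *Assume (A1) and (A2). There is a finite vector $\bar{\mathbf m}_n$ of tick statistics whose limit $\mathbf m(\vartheta)$ is one-to-one on $\Theta$ and has a Jacobian $D(\vartheta)$ of full column rank there. For a positive definite matrix $\Omega$, let $\hat\vartheta_n$ minimize*
$$(\bar{\mathbf m}_n-\mathbf m(\vartheta))^\top\Omega\,(\bar{\mathbf m}_n-\mathbf m(\vartheta))$$
*over $\Theta$. Under every clock and every true value $\vartheta_0\in\Theta$, we have $\hat\vartheta_n\to\vartheta_0$ almost surely. If $\vartheta_0$ is interior, then with $D=D(\vartheta_0)$,*
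$$\sqrt n(\hat\vartheta_n-\vartheta_0)\Rightarrow N\big(0,\,(D^\top\Omega D)^{-1}D^\top\Omega\Sigma\Omega D\,(D^\top\Omega D)^{-1}\big).$$

**Example 2.** The Skellam fleeting price process with a sup-$\Gamma$ trawl has
$$\nu(\pm1)=\frac{1\pm\gamma}{2(2-b)},\qquad G_{\pm1}(t)=(1-b)\big(1-(1+t/\alpha)^{-H}\big).$$
Conditions (A1) and (A2) hold on compact subsets of $\{|\gamma|<1,\ 0<b<1,\ \alpha>0,\ H>0\}$. Indeed, $\nu$ determines $(\gamma,b)$, and the derivatives of $G_{\pm1}$ in $\alpha$ and $H$ are linearly independent. The conditions also hold with $b$ fixed at $0$ or $\gamma$ fixed at $1$. This covers long memory ($1<H\le2$) and trawls of infinite area ($H\le1$). The exponential trawl is covered in the same way.

**Remark 1.** Suppose all sizes share a trawl, $b>0$, and $\kappa_2=\sum_y y^2\nu(y)<\infty$. The quadratic variation of $X$ grows at rate $(2-b)\kappa_2$, and that of its permanent part grows at rate $b\kappa_2$. So under Theorem 3,
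$$\frac{\hat b_n}{2-\hat b_n}\sum_{i\le n}J_i^2$$
estimates the quadratic variation of the equilibrium price up to the $n$-th jump. The relative error tends to zero almost surely, whatever the clock.

## 5 Non-parametric Inference

Let $\mathcal K$ be the set of quadruples $(\lambda,\mu,A,B)$ such that $\lambda+\mu\le1$, the functions $A,B$ are non-negative, non-decreasing and right-continuous on $[0,\infty)$, and $A+B\le\min(\lambda,\mu)$. Formulas (3) and (4) define $R$ and $T$ on all of $\mathcal K$. For fixed $y$, let $(\hat\lambda_n,\hat\mu_n,\hat A_n,\hat B_n)$ be a measurable minimizer over $\mathcal K$ of
$$|\bar\lambda_n-\lambda|+|\bar\mu_n-\mu|+\int_{[1/2,1]^3}\big(|\bar R_n-R|+|\bar T_n-T|\big)\,\mathrm dp\,\mathrm dq\,\mathrm d\varepsilon . \tag{6}$$

**Theorem 4 (Consistency).** *For every $\theta$ satisfying (2) and every clock, almost surely $\hat\lambda_n\to\lambda$, $\hat\mu_n\to\mu$, and $\hat A_n(t)\to A(t)$, $\hat B_n(t)\to B(t)$ at all continuity points $t>0$. If $\lambda\mu>0$, then for $t_0>0$ and $n\ge2$,*
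$$\mathbb E\,\|\hat A_n+\hat B_n-K\|_{L^2[0,t_0]}\le C(\log n)^{-1/20},$$
*where $C$ depends only on $\lambda,\mu,t_0$.*

With a known clock, the lifetime distribution of an $\mathrm M/G/\infty$ queue can be estimated pointwise at the parametric rate [6]. With an unknown clock, a logarithmic rate is unavoidable.

Fix $\phi>0$, an integer $k\ge0$, and $\nu$ with $\|\nu\|=\frac12$. Let $g_0(t)=\phi e^{-\phi t}$. Let $\mathcal G_k$ consist of the probability laws on $(0,\infty)$ whose density $g$ equals $g_0$ outside $[1,2]$ and satisfies $\|g-g_0\|_{C^k}\le1$. Suppose all sizes share a lifetime law $G\in\mathcal G_k$. Then (2) holds.

**Theorem 5 (Logarithmic Minimax Rate).** *There are constants $c,C>0$ such that, for all large $n$,*
$$c(\log n)^{-5k-11}\le\inf_{\hat G}\ \sup_{G\in\mathcal G_k,\ \Lambda}\mathbb E\|\hat G-G\|_{L^2[0,2]}\le C(\log n)^{-1/20}.$$
*The infimum is over all estimators based on the times and sizes of the first $n$ jumps of $Y$. The supremum may be taken over deterministic clocks or over all clocks.*

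## 6 Conclusion

When every jump of a finite-activity trawl or fleeting price process is recorded, its Lévy measure and trawl can be learned, up to the unit of time, without a model for the continuous clock. Regular parametric models keep the rate $\sqrt n$, while the non-parametric rate is logarithmic.

We have not shown that the moment estimator is efficient, and the exponents in Theorem 5 do not match. Observation on a grid, or a clock with jumps, merges ticks and is not covered.

## Appendix: Proofs and Derivations

Constants $c,C$ may change from line to line. We use the Laplace functional and the multivariate Mecke formula for Poisson processes [10].

### A.1 Proof of Proposition 1

This use of Ramsey's theorem is borrowed from the study of order-invariant algorithms [12].

Any $n$ ticks come from at most $n$ events. Birth times are uniformly scattered and finite lifetimes have densities. By the Mecke formula, $(\tau_1,\dots,\tau_n)$ therefore has a density jointly with the sizes.

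Choose a finite set $\mathcal J$ of size sequences with probability at least $1-\delta$ under each parameter. Cut time into cells $((j-1)\Delta,j\Delta]$. For small $\Delta$, under each parameter, two of the $n$ ticks share a cell with probability at most $\delta$. Also, averaging the density over products of cells changes it by at most $\delta$ in $L^1$.

Colour each set of positive integers $m_1<\dots<m_n$ by the list of averages of $f(\cdot,J)$ over $\prod_i(m_i,m_i+1]$, for $J\in\mathcal J$, each rounded down to a multiple of $\delta$. There are finitely many colours. By Ramsey's theorem there is an infinite set $a_1<a_2<\cdots$ all of whose $n$-subsets have the same colour. Call this colour $f_0$, and put $f_0=0$ off $\mathcal J$.

Let $\Lambda$ increase linearly from $(j-1)\Delta$ to $j\Delta$ on $[a_j,a_j+1]$, and let it be constant elsewhere. A tick that is uniform in the $j$-th cell is observed at a uniform time in $(a_j,a_j+1]$. Hence $|\mathbb Ef-\mathbb Ef_0|\le4\delta$. Replace $\delta$ by $\delta/4$. ∎

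### A.2 Proof of Theorem 1

**Existence of the limits.** Each statistic, multiplied by $n$, is a function $F$ of the word $J_1\cdots J_n$. It is the sum of a weight $f(w)$ over all blocks $w$ of consecutive letters of $\xi$, where $|f(w)|\le Cr^{|w|}$ for some $r<1$. At most $j$ blocks of length $j$ contain a given letter or straddle a given cut. Therefore:

(a) $|F(ww')-F(w)-F(w')|\le C$;

(b) inserting or deleting a tick changes $F$ by at most $C$;

(c) this change converges as the word is prolonged on both sides.

The length $N$ of the word has the same properties, and so do finite linear combinations of such functions. Write $F(I)$ for the value on the ticks of $X$ in an interval $I$.

Up to a bounded error, $F((0,t])$ is the sum of $f$ over the blocks of the doubly infinite sign sequence that start in $(0,t]$. These sums define a stationary ergodic signed random measure. Let $m$ be its intensity. Then
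$$F((0,t])/t\to m,\qquad F((-t,0])/t\to m\quad\text{a.s.},\qquad|\mathbb EF((0,t])-mt|\le C. \tag{7}$$
By (2), $\tau_n/n\to1$. So the statistic converges to $m$.

**The formulas.** The plus ticks form a Poisson process of rate $\lambda$ with independent marks. A plus tick at $x$ has a minus partner at $x+\ell$ with intensity $\mathrm dA(\ell)$, has one at $x-\ell$ with intensity $\mathrm dB(\ell)$, or has none. The unpartnered minus ticks form an independent Poisson process of rate $\mu-K(\infty)$. This is a two-type Gauss–Poisson process [11].

Give weight $1-h_1(x)$ to a plus tick at $x$ and weight $1-h_2(x)$ to a minus tick, where $0\le h_1,h_2\le1$ have compact support. Put
$$\Gamma h_2(x)=\int h_2(x+\ell)\,\mathrm dA(\ell)+\int h_2(x-\ell)\,\mathrm dB(\ell),$$
so that $\int\Gamma h_2=K(\infty)\int h_2$. The expected product of all weights is
$$\exp\Big(-\int\big[\lambda-(1-h_1)(\lambda-\Gamma h_2)\big]-(\mu-K(\infty))\int h_2\Big)=\exp\Big(-\lambda\int h_1-\mu\int h_2+\int h_1\Gamma h_2\Big). \tag{8}$$
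By the Mecke formula, each distinguished plus tick at $x$ contributes the further factor $(\lambda-\Gamma h_2(x))\,\mathrm dx$.

For $\bar R_n$, distinguish ticks at $0$ and $s$, and take $(h_1,h_2)=(p,q)$ on $(0,s)$. This gives (3). For $\bar T_n$, add a tick at $s+t$ and take $h_1=h_2=\varepsilon$ on $(s,s+t)$. Then
$$\int h_1\Gamma h_2=pq\Psi(s)+\varepsilon^2\Psi(t)+\varepsilon pC_A+\varepsilon qC_B,$$
and we obtain (4). Atoms of $A$ and $B$ affect only a null set of $(s,t)$.

For later use, note that $\int h_1\Gamma h_2\le K(\infty)\min(\int h_1,\int h_2)$. So the exponent in (8) is at most
$$-\tfrac12\Big(\lambda\int h_1+\mu\int h_2\Big). \tag{9}$$
This bound holds throughout $\mathcal K$. When $\rho>0$, the integrands of (3) and (4) thus decay exponentially, and they still do after a small complex perturbation. Hence $R$ and $T$ are analytic in $(p,q,\varepsilon)$, and in $(\lambda,\mu,A,B)$ with the total variation norm.

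**Fluctuations.** We use a martingale argument of the kind in [14]. Let $\eta_i$ be the set of events born in $(i-1,i]$, and let $F_n=F((0,n])$. Let $\delta_{i,n}$ be $F_n$ minus its value after $\eta_i$ is replaced by an independent copy. Put $\Delta_{i,n}=\mathbb E(\delta_{i,n}\mid\eta_j,\ j\le i)$. Then
$$F_n-\mathbb EF_n=\sum_{i\le n}\Delta_{i,n}$$
is an orthogonal sum in $L^2$. By (b), $\mathbb E\Delta_{i,n}^2\le C\,\mathbb EZ_{i,n}^2$, where $Z_{i,n}$ is the number of ticks of $\eta_i$ in $(0,n]$.

For $i\ge1$, $Z_{i,n}$ is at most twice a Poisson variable of mean at most $1$. For $i\le0$, it is Poisson with mean at most $1$, and these means sum to
$$\sum_y\int_0^n\big(K_y(\infty)-K_y(t)\big)\,\mathrm dt .$$
This sum is at most $n$ and is $o(n)$. So $\operatorname{Var}F_n\le Cn$ uniformly in $\theta$, and the indices $i\le0$ contribute $o(n)$ to the variance.

By (b), $|F((0,\tau_n])-F_n|\le C|N((0,n])-n|$. Also $\operatorname{Var}N((0,t])\le2t$. Together with (7), this proves part 2.

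By (c), the effect of replacing $\eta_i$ has an almost sure limit $\delta_i$ as the window grows to $\mathbb R$. By (b) and dominated convergence, $\mathbb E(\delta_{i,n}-\delta_i)^2$ is bounded for $1\le i\le n$ and tends to $0$ as $\min(i,n-i)\to\infty$. Put $\Delta_i=\mathbb E(\delta_i\mid\eta_j,\ j\le i)$. By orthogonality,
$$F_n-\mathbb EF_n=\sum_{i=1}^n\Delta_i+o_{L^2}(\sqrt n).$$
The $\Delta_i$ are stationary, ergodic, square integrable martingale differences. So $n^{-1/2}\sum_{i=1}^n\Delta_i\Rightarrow N(0,\mathbb E\Delta_1^2)$ by [3].

Finally, replace $F$ by $F-mN$, so that $m=0$. We have $\tau_n-n=O_P(\sqrt n)$. By stationarity and (7), for each $c$, the supremum of $|F(I)|$ over intervals with one endpoint at $n$ and length at most $c\sqrt n$ is $o_P(\sqrt n)$. By (a), $F((0,\tau_n])=F_n+o_P(\sqrt n)$. Applying this to linear combinations proves part 3. ∎

### A.3 Proof of Theorem 2

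For a right-continuous function $a$ of bounded variation, write $a_\infty=a(\infty)$ and $M_a(s)=\int_0^s(a_\infty-a(r))\,\mathrm dr$. Put
$$P=(\lambda-qA)(\lambda-qB)=\lambda^2-\lambda qK+q^2AB .$$

When $\lambda\mu>0$, the transforms in $(u,v)$ below are holomorphic on the connected set
$$\mathcal D=\{(u,v)\in\mathbb C^2:\operatorname{Re}u>\min(\lambda,\mu)|v|\}.$$
The map $(p,q)\mapsto(u,v)$ sends $[\frac12,1]^2$ into $\mathcal D$, because $u\ge2v\min(\lambda,\mu)$. Its Jacobian determinant is $p\lambda-q\mu$, so the image contains a real open set. An identity between such transforms on this image therefore holds on all of $\mathcal D$.

**Lemma 1.** *Fix $p,q$ and a point of $\mathcal K$ with $\lambda\mu>0$. As $\varepsilon\to0$,*
$$\rho T-\frac{\lambda R}{\varepsilon}\ \to\ q^2\int\Phi\,\big\{AB(uM_A+A_\infty)-\lambda\mu KM_A\big\}\,\mathrm ds-\int\Phi\,\big\{\mu P(qM_K+K_\infty/\rho)+\lambda qAB\big\}\,\mathrm ds. \tag{10}$$
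*The convergence also holds, boundedly, for complex-valued $(A,B)$ in a total variation neighbourhood of this point.*

*Proof.* Let $\kappa$ bound the sum of the total variation norms of $A$ and $B$, including any mass at zero. On a small neighbourhood we may take $\kappa<\rho$ and $v\kappa<u$. Then $|\Phi(s)|\le e^{-(u-v\kappa)s}$, $|\Psi(t)|\le\kappa t$ and $|C_A|+|C_B|\le\kappa s$.

First consider the part of (4) containing the factor $-q(B(s+t)-B(t))$. We have
$$\int_0^\infty|B(s+t)-B(t)|\,\mathrm dt\le\kappa s,\qquad\int_0^\infty(B(s+t)-B(t))\,\mathrm dt=M_B(s).$$
Also $\Pi_\varepsilon e^{-\varepsilon\rho t}$ is bounded by $Ce^{\varepsilon\kappa s}$ and tends to $P(s)$. So this part of $\rho T$ tends to $-\rho q\int\Phi PM_B$.

In the remaining part, substitute $t=x/(\varepsilon\rho)$. After subtracting $\lambda R/\varepsilon$, it contributes
$$\iint\Phi(s)e^{-x}\,\frac{(\lambda-\varepsilon B(t))\Pi_\varepsilon-\lambda P}{\varepsilon}\,\mathrm dx\,\mathrm ds .$$
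The quotient is bounded by $C(1+s+x)e^{\varepsilon(x+\kappa s)}$. For fixed $x>0$ we have $t\to\infty$, $\varepsilon\Psi(t)\to xK_\infty/\rho$, $C_A\to M_A$ and $C_B\to M_B$. Dominated convergence gives the total limit
$$\int\Phi\,\Big\{P\big[\lambda pM_A-\mu qM_B+\lambda K_\infty/\rho-B_\infty\big]-\lambda(A_\infty-A)(\lambda-qB)-\lambda A_\infty(\lambda-qA)\Big\}\,\mathrm ds .$$

Substitute $M_B=M_K-M_A$ and $B_\infty=K_\infty-A_\infty$. This gives the last term of (10) plus
$$\int\Phi\,\big\{\lambda^2(uM_A-M_A')-\lambda quKM_A+q^2AB(uM_A+A_\infty)\big\}\,\mathrm ds .$$
Since $\int(\Phi M_A)'=0$, we have $\int\Phi(uM_A-M_A')=v\int\Phi KM_A$. Finally $\lambda^2v-\lambda qu=-\lambda\mu q^2$. ∎

**Lemma 2.** *Take a point of $\mathcal K$ with $\lambda\mu>0$ and $K(0)=0$. Let $a$ be right-continuous, of bounded variation, and zero wherever $K$ is zero. If*
$$\int_0^\infty e^{-us+v\Psi}\big\{AB(uM_a+a_\infty)-\lambda\mu KM_a\big\}\,\mathrm ds=0\quad\text{on }\mathcal D,$$
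*then $a=0$.*

*Proof.* Put $f=ABM_a$ and $g=\lambda\mu KM_a-a_\infty AB$. Uniqueness of Laplace transforms and right-continuity give
$$e^{v\Psi(s)}f(s)=\int_0^se^{v\Psi}g\qquad\text{for all }s\text{ and }v .$$
At $v=0$ this says that $f$ is absolutely continuous with $f'=g$. At $v=1$ it then gives $Kf=0$ almost everywhere. Since $AB>0$ implies $K>0$, we get $f=0$, and so $g=0$.

Multiplying $g=0$ by $AB$ gives $a_\infty(AB)^2=0$. Hence $a_\infty AB=0$, and so $KM_a=0$.

If $K\equiv0$, then $a=0$ by assumption. Otherwise let $s_0=\inf\{s:K(s)>0\}$. Then $M_a=0$ on $[s_0,\infty)$, so $a=a_\infty$ there, while $a=0$ on $[0,s_0)$. If $s_0=0$, then $a_\infty=a(0)=0$. If $s_0>0$, then $0=M_a(s_0)=s_0a_\infty$. In both cases $a=0$. ∎

We now prove the Theorem. Fix $y$ and let $(\lambda,\mu,A,B)$ come from $\theta$, so that $K(0)=0$. Let $(\lambda,\mu,\tilde A,\tilde B)$ be *any* point of $\mathcal K$ with the same $R$ and $T$ on $[\frac12,1]^3$. If $\lambda\mu=0$, all four functions vanish. So assume $\lambda\mu>0$.

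By (5), $W=\tilde W$ on $\mathcal D$. Hence $(1-vQ)e^{v\Psi}=(1-v\tilde Q)e^{v\tilde\Psi}$ for all $s$ and $v$. Letting $v\to\infty$ gives $\Psi=\tilde\Psi$, and then $Q=\tilde Q$. Thus $K=\tilde K$ and $AB=\tilde A\tilde B$.

By analyticity, $T=\tilde T$ for all $\varepsilon\in(0,1]$, so the two limits (10) agree. The function $\Phi$ and the last integral in (10) depend on $(A,B)$ only through $K$ and $AB$. Therefore $a=A-\tilde A$ satisfies the hypotheses of Lemma 2. It follows that $A=\tilde A$ and $B=\tilde B$.

Doing this for every $y$ determines all $\lambda_y$ and $K_y$, and (1) then gives $\nu$. The remaining assertions follow from Theorem 1, applied to a countable dense set of $(p,q,\varepsilon)$. ∎

### A.4 Proof of Theorem 3

**The gradients span.** By (A1) and the analyticity shown after (9), each moment is continuously differentiable in $\vartheta$. Fix a point of $\Theta$ and a direction along which every moment has derivative zero. Denote derivatives in this direction by dots. Then $\dot\lambda_y=0$ for all $y$.

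Fix $y$. A non-negative differentiable function on an open set has derivative zero wherever it vanishes. So $\dot A=\dot B=0$ wherever $K=0$. This settles the case $\lambda\mu=0$.

If $\lambda\mu>0$, differentiate (5) and invert the Laplace transform. We get $(1-vQ)\dot\Psi=\dot Q$ for all $s$ and $v$, that is,
$$\dot\Psi=\dot Q,\qquad Q\dot\Psi=0 .$$
Where $Q>0$, both derivatives therefore vanish. Where $Q=0$, non-negativity gives $\dot Q=0$, and again both vanish. Thus $K$ and $AB$ have derivative zero.

Now consider $\rho T-\lambda R/\varepsilon$ at $(A+z\dot A,B+z\dot B)$. It is holomorphic in $z$ near $0$, and its derivative at $0$ vanishes for every $\varepsilon$. By Lemma 1 and Cauchy's formula, the derivative of the limit (10) also vanishes. Hence $a=\dot A$ satisfies the hypotheses of Lemma 2, and $\dot A=\dot B=0$. By (A2), the direction is zero.

**Finitely many moments suffice.** At each point of $\Theta$, choose moments whose gradients form a basis. By the inverse function theorem, they are one-to-one with full rank on an open neighbourhood. Finitely many such neighbourhoods $O_j$ cover $\Theta$.

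The compact set $\Theta^2\setminus\bigcup_jO_j^2$ contains only pairs of distinct points. By Theorem 2, each such pair is separated by some moment, and the same moment separates all nearby pairs. Another finite cover completes the choice of $\mathbf m$.

**Asymptotics.** The rest is the usual argument for moment estimators [8]. Theorem 1 gives $\mathbf m(\hat\vartheta_n)\to\mathbf m(\vartheta_0)$ almost surely, so $\hat\vartheta_n\to\vartheta_0$ by compactness. If $\vartheta_0$ is interior, then eventually
$$D(\hat\vartheta_n)^\top\Omega\,(\bar{\mathbf m}_n-\mathbf m(\hat\vartheta_n))=0.$$
Substitute $\mathbf m(\hat\vartheta_n)-\mathbf m(\vartheta_0)=(D+o(1))(\hat\vartheta_n-\vartheta_0)$ and apply part 3 of Theorem 1. ∎

### A.5 Proof of Theorem 4

**Consistency.** By Helly's theorem, $\mathcal K$ is compact when $A$ and $B$ are given the topology of almost everywhere convergence. By (9) and dominated convergence, (6) is continuous on $\mathcal K$. At $\rho=0$ we use the bounds $R,T\le C\rho$, which also follow from (9).

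The statistics are uniformly bounded on $[\frac12,1]^3$. By Theorem 1 and Fubini's theorem, the value $\delta_n$ of (6) at the truth tends to zero almost surely, and $\mathbb E\delta_n\le Cn^{-1/2}$. The fitted and true moments are within $2\delta_n$ in the norm used in (6). So every limit point of the estimator has the true moments, and by A.3 it is the truth.

**The rate.** Suppose a point of $\mathcal K$, marked by tildes, has moments within $\delta$ of the true ones. We show that, for small $\delta$,
$$\|K-\tilde K\|_{L^2[0,t_0]}\le C(\log(1/\delta))^{-1/20}, \tag{11}$$
with constants depending only on $\lambda,\mu,t_0$. Since $\mathbb P(\delta_n>n^{-1/4})\le Cn^{-1/4}$, this proves the Theorem.

Choose an interior point of $[\frac12,1]^2$ with $p\lambda\ne q\mu$, and let $(u_0,v_0)$ be its image. Since $u_0\ge2v_0\min(\lambda,\mu)$, both $W$ and $\tilde W$ are holomorphic and uniformly bounded on
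$$\{|u-u_0|<u_0/10\}\times\{|v|<1.1v_0\}.$$
By (5), $W-\tilde W$ is $O(\delta)$ in $L^1$ on a small real square around $(u_0,v_0)$. Being Lipschitz, it is $O(\delta^{1/3})$ there uniformly.

We use the two-constants theorem [15] in the following form. If a bounded holomorphic function on a disc is at most $\delta'$ on a fixed segment, then it is $O(\delta'^{\gamma})$ on each compact subset, where $\gamma>0$ depends only on the geometry. Applying this first in $v$ and then in $u$ gives, for some $\gamma>0$,
$$|W-\tilde W|\le C\delta^\gamma\qquad\text{for }|u-u_0|\le u_0/20,\ |v|\le v_0/2 .$$

The $m$-th derivative of $W$ in $v$ at $0$ is the Laplace transform of $e_m=\Psi^m-mQ\Psi^{m-1}$. So for $m=1,2,3$, the transform of $f_m=e_m-\tilde e_m$ is $O(\delta^\gamma)$ on that disc in $u$.

For fixed $s$, consider the cubic
$$\pi(z)=(\Psi-\tilde\Psi)(z-\tilde\Psi)^2(3\Psi-\tilde\Psi-2z)=\sum_{m=0}^3\pi_mz^m .$$
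It satisfies $\pi'(\Psi)=\pi'(\tilde\Psi)=\pi(\tilde\Psi)=0$. With $e_0=1$, we have $\sum_m\pi_me_m=\pi(\Psi)-Q\pi'(\Psi)$, and likewise with tildes. Hence
$$(\Psi-\tilde\Psi)^4=\sum_{m=1}^3\pi_mf_m . \tag{12}$$
As functions of $s$, the $f_m$, the $\pi_m$ and the derivatives $\pi_m'$ are bounded by fixed polynomials.

Put $x=u_0s$ and expand in the Laguerre polynomials, which are orthonormal for $e^{-x}\mathrm dx$. Denote the coefficients by $f_{m,j}$ and $\pi_{m,j}$. The Laguerre generating function gives
$$\sum_jf_{m,j}z^j=\frac1{1-z}\int_0^\infty f_m\,e^{-x/(1-z)}\,\mathrm dx .$$
Cauchy's estimate on a small circle yields $|f_{m,j}|\le C^{j+1}\delta^\gamma$. Also
$$\sum_jj\,\pi_{m,j}^2\le\int_0^\infty x\,(\mathrm d\pi_m/\mathrm dx)^2e^{-x}\,\mathrm dx\le C .$$
Split Parseval's sum at $j=c\log(1/\delta)$ with $c$ small. Then (12) gives
$$\int_0^\infty(\Psi-\tilde\Psi)^4e^{-u_0s}\,\mathrm ds\le C(\log(1/\delta))^{-1/2}.$$

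Since $\Psi-\tilde\Psi$ is $1$-Lipschitz, its supremum norm on $[0,t_0]$ is at most $C(\log(1/\delta))^{-1/10}$. Since $K-\tilde K$ has total variation at most $1$, integration by parts bounds $\int_0^{t_0}(K-\tilde K)^2$ by a constant times this supremum. This proves (11). ∎

### A.6 Proof of Theorem 5

For the upper bound, choose $y$ with $\nu(y)+\nu(-y)>0$. Then $\lambda=\mu=\nu(y)+\nu(-y)$ and $K=\lambda G$ throughout $\mathcal G_k$, so Theorem 4 applies uniformly.

For the lower bound, we construct two lifetime laws that cannot be distinguished even if we are told which tick reverses which.

**The two laws.** Let $N=\lceil c_0\log n\rceil$, $\eta=1/(15N)$ and $\omega=c_1N^5$. The constants $c_0\ge1$ and $c_1$ are chosen below. Take smooth functions $\chi$ and $\psi$ with values in $[0,1]$ such that:

- $\chi$ is supported in $(1,1+\eta)$ and equals $1$ on its middle third;
- $\psi$ has period $1$, vanishes within distance $\eta$ of $\mathbb Z$, and equals $1$ beyond distance $2\eta$;
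- their $j$-th derivatives are bounded by $(CN^2)^j$ for $j\le N+1$.

Such functions are obtained by convolving indicators with $N+1$ copies of a smooth probability density of width $c\eta/N$, and putting each derivative on a different copy.

With $G_0$ the exponential distribution function, define
$$G_\pm(t)=G_0(t)\pm\omega^{-k-2}\chi(t)\sin\omega t .$$
For large $n$ these belong to $\mathcal G_k$, and
$$\|G_+-G_-\|_{L^2[0,2]}\ge c\,\omega^{-k-2}\eta^{1/2}\ge c(\log n)^{-5k-11}. \tag{13}$$
Their densities are $g_0(1\pm h)$, where
$$h(t)=\operatorname{Re}\big(\beta(t)e^{\mathrm i\omega t}\big),\qquad\beta=\omega^{-k-1}(\chi-\mathrm i\chi'/\omega)/g_0 .$$
We have $\|h\|_\infty\to0$. For large $n$, also $|\beta^{(j)}|\le(CN^2)^j$ for $0\le j\le N$.

**Busy periods.** After time $0$ there is an initial stretch, ending when no event is alive. It is followed by independent, identically distributed busy periods. The *pattern* of a stretch records the order of its births and deaths and how they are paired. Sizes are independent of times. So $(J_1,\dots,J_n)$ is the same randomized function, under both laws, of the initial pattern and the next $n$ patterns.

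The length of the initial stretch is tight, since $g_0(1\pm h)\le2g_0$. On any bounded time interval, the two event processes can be coupled to agree with probability tending to $1$. Hence the laws of the initial pattern are $o(1)$ apart in total variation.

We show that the laws of one busy-period pattern are $O(n^{-2})$ apart. Let a pattern $\pi$ have $m$ events and tick times $0=t_1<t_2<\dots<t_{2m}$. Each lifetime $S_i$ is the difference of two of these times. Under $G_0$, the joint density of the pattern and the times is
$$f(t)=2^{1-m}e^{-t_{2m}/2}\prod_{i=1}^m\phi e^{-\phi S_i}.$$
Under $G_\pm$ it is multiplied by $\prod_i(1\pm h(S_i))$. Therefore
$$\mathbb P_+(\pi)-\mathbb P_-(\pi)=2\sum_{|I|\text{ odd}}\int f\prod_{i\in I}h(S_i)\,\mathrm dt_2\cdots\mathrm dt_{2m}, \tag{14}$$
where $I$ ranges over subsets of $\{1,\dots,m\}$.

Under $G_0$ the system is an $\mathrm M/\mathrm M/\infty$ queue. The downward step probability of its jump chain tends to $1$, so $m$ has an exponential moment. So does $t_{2m}$, because given the pattern the gaps are independent exponentials with rates at least $\frac12$. For large $c_0$ and $n$,
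$$\mathbb P_\pm(m>N)\le\mathbb E_0\big[(1+\|h\|_\infty)^m1_{\{m>N\}}\big]\le n^{-2}.$$
It remains to treat patterns with $m\le N$.

**Cancellation of the odd terms.** The product in (14) is the average, over $\sigma\in\{\pm1\}^I$, of $\beta_\sigma e^{\mathrm i\omega S_\sigma}$. Here $S_\sigma=\sum_{i\in I}\sigma_iS_i$, and $\beta_\sigma$ is a product of factors $\beta(S_i)$ or their conjugates. We integrate by parts in a direction that lengthens all the lifetimes in $I$ equally and preserves the pattern.

For $a=0,\dots,2N$, put $x_a=a/(2N+1)$ and $\zeta_a=\prod_{j=1}^{2m}\psi(t_j-x_a)$. Each tick is within distance $2\eta$ of at most one of the sets $x_a+\mathbb Z$. There are at most $2N$ ticks, so some $\zeta_a$ equals $1$. Hence the functions
$$Z_a=\zeta_a\prod_{a'<a}(1-\zeta_{a'})$$
sum to $1$.

Fix $a$. Let $n_j$ be the number of points of $x_a+\mathbb Z$ in $(0,t_j)$, and define the vector field
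$$V=\sum_{j\ge2}n_j\,\frac{\partial}{\partial t_j}.$$
Near the support of $Z_a$, this field is locally constant. It is tangent to each face $t_j=t_{j+1}$ of the region of integration, since $n_j=n_{j+1}$ there.

On the support of $\beta_\sigma Z_a$, each event $i\in I$ has $1<S_i<1+\eta$ and is born at distance at least $\eta$ from $x_a+\mathbb Z$. Its life therefore contains exactly one point of that set, so $VS_i=1$. Thus $VS_\sigma=\sum_{i\in I}\sigma_i$. This integer is non-zero because $|I|$ is odd.

Integrate by parts $N$ times along $V$. Tangency and the exponential decay of $f$ remove all boundary terms, so
$$\Big|\int f\beta_\sigma Z_a\,e^{\mathrm i\omega S_\sigma}\Big|\le\omega^{-N}\int\big|V^N(f\beta_\sigma Z_a)\big| .$$

Put $L=1+t_{2m}$, so that $n_j\le L$. By Leibniz's rule, bounds $D_1^j$ and $D_2^j$ on the $j$-th derivatives of two factors give the bound $(D_1+D_2)^j$ for their product. For $j\le N$ we obtain
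$$|V^j\zeta_{a'}|\le(CN^3L)^j,\quad|V^jZ_a|\le(CN^4L)^j,\quad|V^j\beta_\sigma|\le(CN^3L)^j,\quad|V^jf|\le(CNL)^jf .$$
Hence $|V^N(f\beta_\sigma Z_a)|\le(CN^4L)^Nf$. The exponential moment of $t_{2m}$ gives $\mathbb E_0L^N\le(CN)^N$. Summing over $a$, $I$ and $\pi$,
$$\sum_{\pi:\,m\le N}|\mathbb P_+(\pi)-\mathbb P_-(\pi)|\le(2N+1)\,2^{N+1}\big(CN^5/\omega\big)^N .$$
The constant $C$ does not depend on $c_1$. For large $c_1$, the right side is at most $e^{-2N}\le n^{-2}$.

**Reduction to testing.** The laws of $(J_1,\dots,J_n)$ under $G_+$ and $G_-$ are now $o(1)$ apart in total variation. Given an estimator, apply Proposition 1 to the test that selects whichever of $G_\pm$ is nearer to it. For large $n$, there is a deterministic clock under which the two expectations of this test differ by at most $\frac12$. One of its two error probabilities is then at least $\frac14$. So the worst-case risk is at least $\frac18\|G_+-G_-\|_{L^2[0,2]}$, and (13) completes the proof. ∎
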